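\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\SE}{\operatorname{SE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{Square-Root and Cube-Root Laws for Transversal Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max pooling is meant to stabilize features, yet the known group-Lipschitz bound for transversal pooling is no better than the bound without pooling.
We determine how far pooling can lower the Lipschitz constant of a wavelet coefficient under translations, for arbitrary compactly supported templates.
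Pooling over a cube can at best replace the normalized constant by its square root.
The same holds for every spatial transversal up to a logarithm, and a logarithmic loss does occur for a square with spiral corners.
Pooling over an arc of orientations obeys a square-root law as long as it stays sensitive to rotations.
Pooling over all orientations obeys a cube-root law instead, and lowers the regularity required of the template from one derivative to one third of a derivative.
The exponents $1/2$ and $1/3$ are sharp.
\end{abstract}

\section{Introduction}

A pooling layer reports the largest response to a template over a set of nearby poses.
One hopes that this summary varies more slowly than the individual responses do.
King, Mixon, Perlmutter, and Ver Hoef~\cite{KMPV} study this operation for a group $G$ of affine maps of $\bR^d$, a closed subgroup $\Lambda$, and a precompact set $H$ of coset representatives, called a \emph{transversal}.
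For a template $\psi\in\bL^2(\bR^d)$ with transformed copies $\psi_h=h\cdot\psi$, their pooled coefficient at the identity is
\[
P(f)=\sup_{h\in H}\ip{f}{\psi_h}.
\]
Write $T_bf=f(\cdot-b)$. The optimal Lipschitz constant of this coefficient under translations is
\[
L(\psi,H)=\sup\left\{\frac{|P(T_bf)-P(f)|}{|b|}:\ \|f\|\le1,\ b\ne0\right\}.
\]
When $G$ consists of rigid motions, this constant is the same at every $\lambda\in\Lambda$, and \cite[Theorem~3.3]{KMPV} gives
\begin{equation}\label{eq:known}
L(\psi,H)\le\|\nabla\psi\|\qquad\text{for }\psi\in\bW^{1,2}(\bR^d)\text{ of compact support}.
\end{equation}
Up to a factor of $\sqrt d$, the right-hand side is the constant of the \emph{unpooled} coefficient $\ip f\psi$.
The authors of~\cite{KMPV} ask for their bound to be tightened. This raises three questions:
\begin{enumerate}
\item[(a)] how much smaller than $\|\nabla\psi\|$ can $L(\psi,H)$ be, and must $\|\nabla\psi\|$ even be finite;
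\item[(b)] does the answer depend on the shape of the transversal or on the group; and
\item[(c)] how much stability is lost by staying sensitive to large transformations?
\end{enumerate}

For a first look at (a), consider a ripple on a ramp, $F(t)=t+(\Omega/\omega)\cos\omega t$, with $\Omega$ large.
Its slope reaches about $\Omega$.
Each crest exceeds the previous one by only $2\pi/\omega$, so $F$ sets new records only at phases within $O(\Omega^{-1/2})$ of a crest.
The running maximum therefore has Lipschitz constant of order $\sqrt\Omega$.
We show that no template does better under ordinary max pooling, and that pooling over rotations can.

\subsection{Related Work}

\subsubsection{Stability of Max Pooling}

Waldspurger~\cite[pp.~190--191]{Wal} observed that max pooling the response to a Gabor-like filter optimizes its phase, and so approximates a complex modulus.
Leterme, Polisano, Perrier, and Alahari~\cite{LPPA} developed this into shift-invariance estimates for discrete filters of that type.
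Together with~\cite{KMPV}, these are the closest earlier works, and all of our examples use the same phase-optimizing effect.
We know of no earlier lower bound relating $L(\psi,H)$ to the regularity of an arbitrary template.

Pooling over orientations is common in equivariant networks~\cite{CW,WHS}.
When $H$ is a group, $P$ is a max filter in the sense of~\cite{CIMP}.
The lower Lipschitz bounds in~\cite{CIMP,BSL} concern how well a bank of pooled features separates signals, which is a different question from ours.
For scattering transforms, regularity thresholds for stability are known for the deformation~\cite{NT} and for the input~\cite{GT}.
Our thresholds concern the template.

\subsubsection{Tools}

We convert a Lipschitz bound into a L\'evy generator that nearly annihilates the template.
The link between maximum principles and such generators goes back to Courr\`ege~\cite{Cou}, and Lemma~\ref{lem:exp}(a) is standard~\cite{BF}.
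Lemma~\ref{lem:danskin} is a form of Danskin's theorem~\cite{Dan}.
The choice of a slowly decaying convolution power in Section~\ref{sec:sqrt} follows a familiar pigeonhole argument from additive combinatorics.
The template in Theorem~\ref{thm:spiral} is a lacunary series of Weierstrass type.

\subsection{Overview and Roadmap}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lllll@{}}
\hline
Pooling set $H$ & $L<\infty$ forces & Lower bound on $L$ & Proof & Construction\\
\hline
Cube in $\bR^d$ & $\bW^{1,2}$ & $\|\nabla\psi\|^{1/2}$ & Theorem~\ref{thm:sqrt}(a) & Example~\ref{ex:cube}\\
Any bounded set in $\bR^d$ & $\bW^{s,2}$, all $s<1$ & $(\Omega_\omega(\psi)/\log(2+\omega))^{1/2}$ & Theorem~\ref{thm:sqrt}(b) & Theorem~\ref{thm:spiral}\\
Arc in $\SO(2)$, $S>0$ & $\bW^{1,2}$ & $(S\|\nabla\psi\|)^{1/2}$ & Theorem~\ref{thm:arc} & Example~\ref{ex:arc}\\
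All of $\SO(2)$ & $\bW^{1/3,2}$ & $\||\xi|^{1/3}\hat\psi\|$ & Theorem~\ref{thm:cube}(a) & Theorem~\ref{thm:cube}(b)\\
\hline
\end{tabular}
\caption{Bounds, up to constants, for unit-norm templates supported in the unit ball. Here $\Omega_\omega(\psi)$ is the norm of the part of $\nabla\psi$ below frequency $\omega$, and $S$ is the sensitivity to rotations.}
\label{tab}
\end{table}

\paragraph{Contributions.}
Table~\ref{tab} summarizes the results.
\begin{enumerate}
\item We prove a sharp square-root law for standard max pooling. In particular, the hypothesis $\psi\in\bW^{1,2}$ in~\eqref{eq:known} is necessary in that setting.
\item We extend the law to every spatial transversal, up to a logarithm. We then twist the corners of a square to obtain a transversal for which $\psi\in\bW^{1,2}$ is no longer necessary.
\item We prove inequalities that quantify the trade-off in (c), for all one-parameter groups and for pooling over an arc of orientations.
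\item We prove a sharp cube-root law for pooling over all orientations.
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:dual} sets up the duality behind all of the lower bounds.
Section~\ref{sec:spatial} treats spatial pooling, Section~\ref{sec:sens} treats sensitivity, and Section~\ref{sec:rot} treats full rotational pooling.

\section{Pooling and L\'evy Exponents}\label{sec:dual}

\subsection{Setup and Notation}

Signals and templates are real-valued, $H$ is nonempty, and $K=\overline H$.
We write $\|\cdot\|$ for $\bL^2$ and $\ell^2$ norms, and $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms on $\bR^d$.
Unless stated otherwise, the constants in $\lesssim$, $\asymp$, $O(\cdot)$, and $C$ depend only on $d$.
We put
\[
\hat\psi(\xi)=(2\pi)^{-d/2}\int\psi(x)e^{i\xi\cdot x}\,dx,
\qquad
\Omega_\omega(\psi)^2=\int_{|\xi|\le\omega}|\xi|^2|\hat\psi(\xi)|^2\,d\xi,
\]
so that $T_b$ has Fourier multiplier $e^{i\xi\cdot b}$.
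As a supremum of continuous functions of $\psi\in\bL^2$, the constant $L(\psi,H)$ is lower semicontinuous in $\psi$.

Suppose $H$ consists of rigid motions.
Call $\psi$ \emph{normalized} if it is smooth, supported in $B(0,1)$, and of unit norm.
It suffices to prove our lower bounds on $L(\psi,H)$ for normalized templates.
Indeed, convolving $\psi$ with a radial mollifier has the same effect on $P$ as convolving $f$, and so does not increase $L$.
One may then rescale, and afterwards remove the mollifier using Fatou's lemma.
Normalized templates satisfy
\begin{equation}\label{eq:half}
L(\psi,H)\ge\tfrac12 .
\end{equation}
To see this, take $f=\psi_k$, where $k\in K$ has the translation part with the largest first coordinate. Then $P(f)=1$ and $P(T_{2e_1}f)=0$.

\subsection{Duality}

\begin{lem}\label{lem:dual}
Let $(U_t)$ be a strongly continuous orthogonal group on $\bL^2(\bR^d)$ with generator $X$, and suppose $|P(U_tf)-P(f)|\le L|t|\|f\|$ for all $t$ and $f$.
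Let $k\in K$ with $\psi_k$ in the domain of $X$.
Then for every $L'>L$, there is a finitely supported measure $\nu\ge0$ on $K$ such that
\[
\Big\|X\psi_k+\int(\psi_h-\psi_k)\,d\nu(h)\Big\|\le L'.
\]
\end{lem}

\begin{proof}
As $\nu$ varies, these vectors form a convex set.
If the claim fails, some unit vector $f$ has inner product at most $-L'$ with all of them.
Taking $\nu=0$ gives $\ip f{X\psi_k}\le-L'$.
Taking large point masses gives $\ip f{\psi_h-\psi_k}\le0$ for all $h\in K$, so $P(f)=\ip f{\psi_k}$.
As $t\downarrow0$, it follows that
$P(U_tf)\ge\ip f{U_{-t}\psi_k}\ge P(f)+L't+o(t)$, a contradiction.
\end{proof}

For upper bounds we use the following.

\begin{lem}\label{lem:danskin}
If $\psi\in\bC_c^\infty(\bR^d)$, then $L(\psi,H)\le\sup|\ip f{\nabla\psi_k}|$, where the supremum is over all $\|f\|\le1$ and $k\in K$ with $\ip f{\psi_k}=P(f)$.
\end{lem}

\begin{proof}
The function $b\mapsto P(T_{-b}f)=\max_{k}\ip f{T_b\psi_k}$ is Lipschitz, hence differentiable almost everywhere.
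At a point of differentiability, a maximizing term touches it from below, so its gradient is $-\ip{T_{-b}f}{\nabla\psi_k}$.
\end{proof}

Given a \emph{drift} $v\in\bR^d$ and a finitely supported \emph{jump measure} $\nu\ge0$ on $\bR^d$, define the \emph{L\'evy exponent}
\[
E(\xi)=iv\cdot\xi+\int(e^{i\xi\cdot y}-1)\,d\nu(y),
\qquad\text{and put}\qquad
Q(\xi)=-\Re E(\xi)=\tfrac12\int|e^{i\xi\cdot y}-1|^2\,d\nu(y).
\]

\begin{lem}\label{lem:exp}
\begin{enumerate}
\item[(a)] We have $|E(\xi+\eta)-E(\xi)-E(\eta)|\le2\sqrt{Q(\xi)Q(\eta)}$. Hence $\sqrt{|E|}$ and $\sqrt Q$ are subadditive.
\item[(b)] Suppose $a:=v\cdot\xi\ge0$ and $\xi\cdot y\ge0$ on the support of $\nu$. With $N=\nu\{y:\xi\cdot y>\pi\}$, we have
\[
(a+2N)\,|E(\xi)|\ge a^2
\qquad\text{and}\qquad
\Im E(\xi)\ge-\sqrt{2NQ(\xi)}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The difference in (a) equals $\int(e^{i\xi\cdot y}-1)(e^{i\eta\cdot y}-1)\,d\nu$, and Cauchy--Schwarz applies.

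For (b), write $E(\xi)=Z+\int_{\xi\cdot y>\pi}e^{i\xi\cdot y}\,d\nu$.
Then $\Re Z\le-N$ and $\Im Z\ge a$, so $|E(\xi)|\ge\sqrt{a^2+N^2}-N$.
Multiplying by $a+2N\ge\sqrt{a^2+N^2}+N$ gives the first claim.
The second follows from $\Im E(\xi)\ge-\int_{\xi\cdot y>\pi}|e^{i\xi\cdot y}-1|\,d\nu$ and Cauchy--Schwarz.
\end{proof}

\section{Spatial Pooling}\label{sec:spatial}

In this section, $G=\bR^d$. The case $\Lambda=c\bZ^d$, $H=[-\frac c2,\frac c2)^d$ is the model of standard max pooling in \cite[Example~3.9]{KMPV}.

\subsection{The Square-Root Law}\label{sec:sqrt}

\begin{thm}[Square-root law]\label{thm:sqrt}
Let $H\subset\bR^d$ be bounded, let $\psi\in\bL^2(\bR^d)$ be supported in $B(0,R)$, and suppose $L=L(\psi,H)<\infty$.
\begin{enumerate}
\item[(a)] If the convex hull of $\overline H$ is a polytope with $V$ vertices, then $\psi\in\bW^{1,2}(\bR^d)$ and
\[
\|\psi\|\,\|\nabla\psi\|\lesssim\sqrt V\,RL^2.
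\]
\item[(b)] For arbitrary $H$ and every $\omega>0$,
\[
\|\psi\|\,\Omega_\omega(\psi)\lesssim RL^2\log(2+R\omega).
\]
In particular, $\psi\in\bW^{s,2}(\bR^d)$ for every $s<1$.
\end{enumerate}
\end{thm}

Neither bound involves the size of $H$, so enlarging the pooling window cannot get around them.
When $d=1$, part (a) covers every transversal.
The proof uses the following lemma.

\begin{lem}\label{lem:ray}
Let $\psi$ be normalized, let $x_0\in K$, and let $v$ be a unit vector.
There is a L\'evy exponent $E=E_{x_0,v}$ with $\|E\hat\psi\|\le2L$ and the following property.
If $u$ is a unit vector such that $u\cdot v>0$ and $x_0$ minimizes $u\cdot x$ over $K$, then
\[
|E(ru)|\ge\frac{r\,(u\cdot v)^2}{14L}\qquad\text{for all }r\ge\pi.
\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:dual} with $U_t=T_{tv}$ and $k=x_0$, and translate back by $x_0$.
This gives a measure $\nu$ on $K-x_0$ such that the operator
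\[
A=-v\cdot\nabla+\int(T_y-I)\,d\nu(y)
\]
satisfies $\|A\psi\|\le2L$. Let $E$ be its Fourier multiplier.

Now fix $u$ as in the statement, so that $u\cdot y\ge0$ on the support of $\nu$.
Put $W(x)=e^{-u\cdot x}$ and $\kappa=u\cdot v+\int(1-e^{-u\cdot y})\,d\nu$.
Pointwise, $2\psi A\psi\le A(\psi^2)$.
Integration by parts and a change of variables give $\int WA(\psi^2)=-\kappa\int W\psi^2$.
Since $e^{-1}\le W\le e$ on the support of $\psi$,
\[
\kappa\int W\psi^2\le-2\int W\psi A\psi\le4L\sqrt e\,\Big(\int W\psi^2\Big)^{1/2},
\qquad\text{and so}\qquad\kappa\le4eL.
\]
For $r\ge\pi$, we have $1-e^{-\pi/r}\ge\pi/(2r)$.
Thus $a=r\,u\cdot v$ and $N=\nu\{u\cdot y>\pi/r\}$ satisfy $a+2N\le4r\kappa/\pi\le14rL$.
The claim now follows from Lemma~\ref{lem:exp}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
We may assume that $\psi$ is normalized.

(a) Consider the $2dV$ exponents $E_{x_0,v}$ in which $x_0$ is a vertex and $v\in\{\pm e_1,\dots,\pm e_d\}$.
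For each $\xi$, some vertex minimizes $\xi\cdot x$ over $K$, and some $v$ has $v\cdot\xi\ge|\xi|/\sqrt d$.
If $|\xi|\ge\pi$, then one of these exponents has modulus at least $|\xi|/(14dL)$ at $\xi$.
Together with~\eqref{eq:half}, this gives
\[
\|\nabla\psi\|^2\le\pi^2+(14dL)^2\sum_{x_0,v}\|E_{x_0,v}\hat\psi\|^2\lesssim VL^4.
\]

(b) Now each exponent may be large only along a single ray.
We will choose the ray through a point that is a short sum of typical frequencies of $\psi$ in many ways.
By~\eqref{eq:half}, we may assume $\Omega_\omega(\psi)\ge2\pi$, and hence $\omega\ge2\pi$.
There is a closed orthant whose intersection $\mathcal O$ with $\{\pi\le|\xi|\le\omega\}$ satisfies
\[
\Delta^2:=\int_{\mathcal O}|\xi|_1^2|\hat\psi(\xi)|^2\,d\xi\ge2^{-d-1}\Omega_\omega(\psi)^2.
\]
Let $p_1=\Delta^{-2}|\xi|_1^2|\hat\psi|^2\mathbf 1_{\mathcal O}$, and let $p_k$ be the $k$-fold convolution of this probability density.
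Since $\|\hat\psi\|_\infty\lesssim1$, we have $\|p_1\|_\infty\lesssim\omega^2$.
Since $p_k$ is supported in $B(0,k\omega)$, we have $\|p_k\|_\infty\gtrsim(k\omega)^{-d}$.
These norms therefore cannot halve at every step for long: there is a $k$ with
\[
2\le k\lesssim\log\omega
\qquad\text{and}\qquad
\|p_{k-1}\|_\infty\le2\|p_k\|_\infty.
\]
Let $\zeta$ maximize the continuous function $p_k$.
It is a sum of points of $\mathcal O$, so $|\zeta|\ge\pi$.
Take $E=E_{x_0,v}$, where $v=\zeta/|\zeta|$ and $x_0$ minimizes $\zeta\cdot x$ over $K$, and put $q(\xi)=|E(\xi)|/|\xi|_1$.
Lemma~\ref{lem:ray} gives
\begin{equation}\label{eq:q}
q(\zeta)\gtrsim\frac1L,
\qquad
\int qp_1\le\Big(\int q^2p_1\Big)^{1/2}\le\frac{2L}\Delta.
\end{equation}
For $\xi_1,\dots,\xi_k\in\mathcal O$, Lemma~\ref{lem:exp}(a) and Cauchy--Schwarz give
\[
\Big|E\Big(\sum_i\xi_i\Big)\Big|\le\Big(\sum_i\sqrt{|\xi_i|_1\,q(\xi_i)}\Big)^2\le\sum_i|\xi_i|_1\sum_iq(\xi_i).
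\]
The $\ell^1$ norm is additive on an orthant, so $q(\sum_i\xi_i)\le\sum_iq(\xi_i)$.
Put $\xi_k=\zeta-\xi_1-\dots-\xi_{k-1}$ and integrate against $p_1(\xi_1)\cdots p_1(\xi_k)\,d\xi_1\cdots d\xi_{k-1}$. By symmetry,
\[
q(\zeta)p_k(\zeta)\le k\int q(\xi)p_1(\xi)p_{k-1}(\zeta-\xi)\,d\xi\le2k\,p_k(\zeta)\int qp_1.
\]
With~\eqref{eq:q}, this yields $\Delta\lesssim kL^2$, as desired.
Summing over dyadic annuli gives the last assertion.
\end{proof}

\subsection{Examples of Improved Stability}\label{sec:ex}

For the rest of the paper, fix $w\in\bC_c^\infty(B(0,1))$ with $\|w\|=1$.
For $\|f\|\le1$ and $\xi\ne0$, the response of $f$ to the translate by $x$ of the template $w(y)\cos(\xi\cdot y)$ is
\[
F_\xi(x)=\Re\big(e^{i\xi\cdot x}B(x)\big),
\qquad
B(x)=\int f(y)e^{-i\xi\cdot y}w(y-x)\,dy.
\]
Here $|B|\le1$, and the first two derivatives of $B$ are $O(1)$ uniformly in $f$ and $\xi$.
Given $x$, put $Z=e^{i\xi\cdot x}B(x)$, and call a point $y$ \emph{aligned} if $e^{i\xi\cdot y}B(x)=|Z|$.
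The aligned points include a family of hyperplanes normal to $\xi$ with spacing $2\pi/|\xi|$.
For aligned $y$,
\begin{equation}\label{eq:align}
F_\xi(y)-F_\xi(x)\ge|Z|-\Re Z-C|y-x|.
\end{equation}
We also have
\begin{equation}\label{eq:grad}
\nabla F_\xi(x)=-\xi\Im Z+O(1),
\qquad
(\Im Z)^2\le2(|Z|-\Re Z).
\end{equation}

\begin{ex}[Cubes]\label{ex:cube}
Theorem~\ref{thm:sqrt}(a) is sharp for a cube $H$ of any side length $c$.
Given $\Omega\ge1$, let
\[
\psi(x)=w(x)\big(1+(\Omega/\omega)\cos\omega x_1\big).
\]
For all sufficiently large $\omega\ge\max\{\Omega,4\pi/c\}$, we have $\|\psi\|\asymp1$ and $\|\nabla\psi\|\asymp\Omega$.
Suppose $x$ maximizes $F(x)=\ip f{T_x\psi}$ over $K$.
The cube contains an aligned point $y$ with $|y-x|\le2\pi/\omega$.
By~\eqref{eq:align},
\[
0\ge F(y)-F(x)\ge(\Omega/\omega)(|Z|-\Re Z)-C/\omega.
\]
Then~\eqref{eq:grad} gives $|\nabla F(x)|\lesssim1+\Omega|\Im Z|\lesssim\sqrt\Omega$, and so $L(\psi,H)\lesssim\sqrt\Omega$ by Lemma~\ref{lem:danskin}.
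\end{ex}

Next, we show that an arbitrarily small change to the square invalidates the conclusion of Theorem~\ref{thm:sqrt}(a).
Fix $0<\delta<\frac12$ and a smooth $\vartheta:(0,\infty)\to\bR$ with $\vartheta(r)=\ln r$ for $r\le\delta/2$ and $\vartheta(r)=0$ for $r\ge\delta$.
Identifying $\bR^2$ with $\mathbb C$, define
\[
\tau(z+y)=z+e^{i\vartheta(|y|)}y\qquad\text{for }z\in\bZ^2,\ 0<|y|<\delta,
\]
and let $\tau$ fix all other points.
This homeomorphism commutes with integer translations, so the \emph{twisted square} $H_\delta=\tau([0,1)^2)$ is a transversal of $\bZ^2$.
It is bounded by a Jordan curve made of four smooth arcs, which approach the corners along logarithmic spirals.

\begin{thm}[Twisted squares]\label{thm:spiral}
Let $d\ge2$ and $H=H_\delta\times[0,1)^{d-2}$. Put
\[
\psi(x)=w(x)\sum_{j\ge1}\frac{\cos(\omega_ju_j\cdot x)}{\omega_j},
\qquad
\omega_j=(j!)^7,
\qquad
u_j=\big(\cos\tfrac1j,\sin\tfrac1j,0,\dots,0\big).
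\]
Then $L(\psi,H)<\infty$, while $\Omega_\omega(\psi)^2\gtrsim\log\omega/\log\log\omega$ for large $\omega$.
In particular, $\psi\notin\bW^{1,2}(\bR^d)$ and $L(\psi,[0,1)^d)=\infty$.
\end{thm}

In the proof, constants may also depend on $\delta$. We need one geometric property of the twisted square.

\begin{lem}\label{lem:spiral}
Let $x\in\partial H_\delta$. For each $j$, let $\mathcal A_j\subset\bR^2$ be a family of lines normal to $u_j$ with spacing $2\pi/\omega_j$.
For all but $O(1)$ indices $j$, there is a probability measure $\mu$ on $\overline{H_\delta}\cap\mathcal A_j$ that is supported within $O(j^2/\omega_j)$ of $x$ and has barycenter within $O(j^{-4}/\omega_j)$ of $x$.
\end{lem}

\begin{proof}
We may assume that $j$ is large.
Let $z$ be the corner nearest to $x$, and put $r=|x-z|$.
At most two large indices satisfy $j^{-4}<r\omega_j<j^8$.
Indeed, if $j$ and $k\ge j+2$ both did, then $(k(k-1))^7\le\omega_k/\omega_j<k^{12}$, which fails for $k\ge4$.
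We discard these indices.

Suppose $r\omega_j\le j^{-4}$.
The horizontal and vertical lines through $z$ cut a boundary spiral at $z$ into quarter turns, all similar to one non-straight arc.
So the projection of a quarter turn in any direction is an interval whose length is at least a constant times its distance from $z$.
Hence there are four consecutive quarter turns within $O(1/\omega_j)$ of $z$ that all meet $\mathcal A_j$.
This gives a point of $\overline{H_\delta}\cap\mathcal A_j$ in each closed quadrant at $z$.
The convex hull of four such points contains $z$, and we take $\mu$ on them with barycenter $z$.

Suppose instead that $r\omega_j\ge j^8$.
Parametrize the boundary by arc length, with $\gamma(0)=x$ and $\gamma'(0)=t$.
Its curvature is at most a constant divided by the distance to the corners, so
\[
|\gamma(s)-x-st|\lesssim s^2/r\lesssim j^{-4}/\omega_j
\qquad\text{for }|s|\le s_j:=50j^2/\omega_j\le r/2.
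\]
At most one index has $|u_j\cdot t|<1/(7j^2)$.
For if $j<k$ both did, then
\[
\frac1{\pi j^2}\le\sin\Big(\frac1j-\frac1k\Big)\le|u_j\cdot t|+|u_k\cdot t|<\frac2{7j^2},
\]
which is false. We discard this index as well.
For the others, the phase $\omega_ju_j\cdot(\gamma(s)-x)$ has opposite signs at $s=\pm s_j$, with modulus at least $50/7-O(j^{-4})>2\pi$.
Thus $\gamma(s_\pm)\in\mathcal A_j$ for some $-s_j\le s_-\le0\le s_+\le s_j$.
Let $\mu$ give these two points the convex weights that average $s_-$ and $s_+$ to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spiral}]
By lower semicontinuity, it suffices to bound $L$ uniformly over the partial sums of $\psi$.
The response to a partial sum is $F=\sum_{j\le J}F_j$, where $F_j=\omega_j^{-1}F_{\omega_ju_j}$ satisfies
\[
|F_j|\le1/\omega_j,\qquad|\nabla F_j|\lesssim1,\qquad|\nabla^2F_j|\lesssim\omega_j.
\]
Let $x$ maximize $F$ over $K$. By~\eqref{eq:grad},
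\begin{equation}\label{eq:sumgrad}
\nabla F(x)=-\sum_{j\le J}u_j\Im Z_j+O(1).
\end{equation}
The last $d-2$ partial derivatives are thus $O(1)$, so we freeze those coordinates and work in the plane.
If $x$ is an interior point, the planar gradient vanishes.
Otherwise, apply Lemma~\ref{lem:spiral} to the aligned lines, and let $j\le J$ be an index that was not discarded.
We have $\int(F(y)-F(x))\,d\mu(y)\le0$.
Use~\eqref{eq:align} for $F_j$, Taylor's theorem for the terms $i<j$, and the uniform bound for the terms $i>j$. The result is
\[
\frac{|Z_j|-\Re Z_j}{\omega_j}
\lesssim\frac{j^2}{\omega_j^2}+j\cdot\frac{j^{-4}}{\omega_j}+\omega_{j-1}\frac{j^4}{\omega_j^2}+\frac1{\omega_{j+1}}
\lesssim\frac{j^{-3}}{\omega_j}.
\]
Hence $|\Im Z_j|\lesssim j^{-3/2}$, which is summable.
Each of the $O(1)$ discarded indices contributes at most $1$ to~\eqref{eq:sumgrad}.
So $|\nabla F(x)|\lesssim1$, and Lemma~\ref{lem:danskin} gives the required bound.

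For large $j$, all other frequencies $\pm\omega_iu_i$ lie at distance at least $\omega_j/2$ from $\omega_ju_j$.
Since $\hat w$ decays rapidly, $\hat\psi(\xi)=\hat w(\xi-\omega_ju_j)/(2\omega_j)+O(\omega_j^{-2})$ on $B(\omega_ju_j,1)$.
The analytic function $\hat w$ does not vanish identically on the unit ball, so each such ball contributes $\gtrsim1$ to $\int|\xi|^2|\hat\psi|^2$.
There are $\gtrsim\log\omega/\log\log\omega$ of them inside $B(0,\omega)$.
The final claim follows from Theorem~\ref{thm:sqrt}(a).
\end{proof}

\section{Stability versus Sensitivity}\label{sec:sens}

In Section~\ref{sec:spatial}, compact support forced $P$ to notice large translations.
We now make the role of this sensitivity explicit.

\subsection{One-Parameter Groups}

\begin{thm}\label{thm:one}
Let $(U_t)$ be a strongly continuous orthogonal group with generator $X$, let $\psi$ lie in the domain of $X$, and let $P(f)=\max_{0\le s\le c}\ip f{U_s\psi}$ with $c>0$. Put
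\[
S(t)=\sup_{\|f\|\le1}|P(U_tf)-P(f)|,
\qquad
L_U=\sup_{t>0}\frac{S(t)}t.
\]
Then for every $t>0$,
\[
L_U^2\ge\|X\psi\|\cdot\frac{S(t)}{t+c}.
\]
\end{thm}

In words, the pooled Lipschitz constant is at least the geometric mean of the unpooled constant and the rate at which the pooled coefficient changes over long distances.
The theorem covers planar rotations and isotropic dilations \cite[Examples~3.7 and~3.10]{KMPV}, as well as shears.
The constant $1$ is optimal: use $L_U\le\|X\psi\|$ and $S(t)\ge\|U_t\psi-\psi\|-2c\|X\psi\|$, and let $c\to0$ and then $t\to0$.
The proof rests on a maximum principle.

\begin{lem}\label{lem:max}
Let $v\ge0$, let $\nu\ge0$ be finitely supported in $[0,c]$, and suppose $m=v+\int y\,d\nu>0$.
If $\|vX\psi+\int(U_y\psi-\psi)\,d\nu\|\le\eta$, then for $\|f\|\le1$ and $t\ge0$,
\[
\max_{-t\le s\le c}\ip f{U_s\psi}\le P(f)+\frac{\eta(t+c)}m.
\]
\end{lem}

\begin{proof}
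Take $\beta>\eta/m$ and $F(s)=\ip f{U_s\psi}+\beta s$.
For every $s$,
\[
vF'(s)+\int(F(s+y)-F(s))\,d\nu(y)\ge\beta m-\eta>0.
\]
So the maximum of $F$ over $[-t,c]$ cannot occur in $[-t,0]$, and it is at most $P(f)+\beta c$. Now let $\beta\downarrow\eta/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Assume $X\psi\ne0$, and fix $L'>L_U$.
Lemma~\ref{lem:dual} at the left endpoint gives $\nu$ on $[0,c]$ with $\|X\psi+\int(U_y\psi-\psi)\,d\nu\|\le L'$.
Let $E$ be the exponent with drift $1$ and jump measure $\nu$, and put $m=1+\int y\,d\nu$.
For $\xi>0$, Markov's inequality gives $N\le\xi(m-1)/\pi$ in Lemma~\ref{lem:exp}(b), so $|E(\pm\xi)|\ge\xi/m$.
The spectral theorem then gives $\|X\psi\|\le mL'$. By Lemma~\ref{lem:max},
\[
P(U_tf)-P(f)\le\frac{L'(t+c)}m\le\frac{L'^2(t+c)}{\|X\psi\|}.
\]
The same argument for the group $(U_{-t})$ and the template $U_c\psi$ bounds $P(U_{-t}f)-P(f)$.
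Replacing $f$ by $U_tf$ there and letting $L'\downarrow L_U$ completes the proof.
\end{proof}

\subsection{Pooling over an Arc of Orientations}

From now on, $d=2$, $G=\SE(2)$, and $U_\alpha$ denotes rotation by $\alpha$.
For $\Lambda=C_\ell\ltimes\bR^2$, an arc of length $2\pi/\ell$ is a transversal.
This is the continuous form of the rotational pooling layer in~\cite{KMPV}.
In the metric on $\SE(2)$ used there, $T_b$ has distance $|b|$ from the identity, so every group-Lipschitz constant is at least $L(\psi,H)$.

Let $H\subset\SO(2)$ contain the identity, and let $\psi$ be normalized.
For each $v\in\{\pm e_1,\pm e_2\}$, Lemma~\ref{lem:dual} provides a measure $\nu_v$ on the angles in $K$ such that
\begin{equation}\label{eq:rotdual}
\Big\|-v\cdot\nabla\psi+\int(U_\alpha\psi-\psi)\,d\nu_v(\alpha)\Big\|\le2L.
\end{equation}
Write $E_v(n)=\int(e^{in\alpha}-1)\,d\nu_v(\alpha)$ for the corresponding driftless exponents.

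\begin{thm}\label{thm:arc}
Let $H=\{U_\alpha:0\le\alpha<c\}$ with $0<c<2\pi$, and let $\psi\in\bL^2(\bR^2)$ be supported in $B(0,R)$.
Suppose $L=L(\psi,H)<\infty$ and $S:=\sup_\alpha S(\alpha)>0$. Then $\psi\in\bW^{1,2}(\bR^2)$ and
\[
S\,\|\nabla\psi\|\lesssim RL^2.
\]
\end{thm}

\begin{proof}
Since $S$ depends continuously on $\psi$, we may assume that $\psi$ is normalized.
Choose $v\in\{e_1,e_2\}$ with $\|v\cdot\nabla\psi\|\ge\|\nabla\psi\|/\sqrt2$.
Put $E=E_v+E_{-v}$ and $m=\int\alpha\,d(\nu_v+\nu_{-v})$.
Decompose $\psi=\sum_n\psi_n$ with $U_\alpha\psi_n=e^{in\alpha}\psi_n$.
Adding~\eqref{eq:rotdual} for $\pm v$ gives $\|\sum_nE(n)\psi_n\|\le4L$.
Lemma~\ref{lem:max} with zero drift and $t=2\pi-c$ now gives $mS\le8\pi L$.

For $n\ge0$, Lemma~\ref{lem:exp}(b) with $N\le mn/\pi$ gives $\Im E_{\pm v}(n)\ge-\sqrt{mn|E(n)|}$.
These two imaginary parts sum to at most $|E(n)|$, and $|\Re E_v(n)|\le|E(n)|$. Hence
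\[
|E_v(n)|\le2|E(n)|+\sqrt{m|n||E(n)|},
\]
and by conjugation this also holds for $n<0$.
With $\partial_\theta=x_1\partial_2-x_2\partial_1$, we have $\|\sum_nn\psi_n\|=\|\partial_\theta\psi\|\le\|\nabla\psi\|$.
So~\eqref{eq:rotdual} and Cauchy--Schwarz give
\[
\|\nabla\psi\|/\sqrt2\le10L+\sqrt{4mL\|\nabla\psi\|}.
\]
Thus $\|\nabla\psi\|\lesssim(1+m)L$. Multiply by $S$, and use $mS\le8\pi L$ and $S\le2\le4L$.
\end{proof}

\section{Pooling over All Orientations}\label{sec:rot}

When $\Lambda=\bR^2$ and $H=\SO(2)$, the coefficient $P$ is rotation invariant.
Then $S=0$, and $L(\psi,H)$ equals the optimal group-Lipschitz constant of $P$ over all of $\SE(2)$.
In this case the square-root law fails, although no translations are being pooled.

\begin{thm}[Cube-root law]\label{thm:cube}
\begin{enumerate}
\item[(a)] For every $H\subset\SO(2)$ and every $\psi\in\bL^2(\bR^2)$ supported in $B(0,R)$,
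\[
\big\||\xi|^{1/3}\hat\psi\big\|\lesssim R^{2/3}L(\psi,H).
\]
\item[(b)] For $\omega\ge1$, let $\chi_\omega(x)=\omega^{1/3}w(\omega^{1/3}(x-e_1))e^{i\omega x_2}$. For large $\omega$,
\[
\|\nabla\Re\chi_\omega\|\asymp\omega
\qquad\text{but}\qquad
L(\Re\chi_\omega,\SO(2))\asymp\omega^{1/3}.
\]
Moreover, some compactly supported $\psi$ with $L(\psi,\SO(2))<\infty$ lies in no $\bW^{s,2}$ with $s>\frac13$.
\end{enumerate}
\end{thm}

\subsection{The Lower Bound}

Inequality~\eqref{eq:rotdual} says that, on $\psi$, infinitesimal translations act like functions of the angular frequency.
The next lemma is an uncertainty principle that limits how accurately this can happen.
On $\ell^2(\bZ)$, let $(\Sigma\phi)(n)=\phi(n+1)$, and put
\[
A_{\pm e_1}=\pm\frac{\Sigma+\Sigma^{-1}}2,
\qquad
A_{\pm e_2}=\pm\frac{\Sigma-\Sigma^{-1}}{2i}.
\]

\begin{lem}\label{lem:unc}
There is an absolute constant $c_0>0$ with the following property.
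Let $M\ge1$, and let $\phi\in\ell^2(\bZ)$ be a complex unit vector with $\sum_{|n|\le M}|\phi(n)|^2\ge\frac12$.
For any four driftless L\'evy exponents $E_v$, acting by multiplication,
\[
\max_{v\in\{\pm e_1,\pm e_2\}}\|(iA_v+E_v)\phi\|>c_0M^{-2/3}.
\]
\end{lem}

\begin{proof}
Suppose all four norms are at most $\eps=c_0M^{-2/3}$.
The implied constants below do not depend on $c_0$, which we take to be small.

\emph{Step 1: $\rho=|\phi|$ is spread out.}
Let $Q_v=-\Re E_v$.
Adding the inequalities for $\pm v$ and using $Q_v\le|E_v+E_{-v}|$ gives $\|Q_v\phi\|\le2\eps$.
Hence $\|(A_v+\Im E_v)\phi\|\le3\eps$.
Put $Q=Q_{e_1}+Q_{e_2}$ and $z_0=-\Im E_{e_1}-i\Im E_{e_2}$.
Since $\Sigma^{\pm1}=A_{e_1}\pm iA_{e_2}$, both $\|\Sigma\phi-z_0\phi\|$ and $\|\Sigma^{-1}\phi-\bar z_0\phi\|$ are at most $6\eps$.
Taking moduli,
\begin{equation}\label{eq:rho}
\|Q\rho\|\le4\eps,
\qquad
\big\|\Sigma^{\pm1}\rho-|z_0|\rho\big\|\le6\eps,
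\qquad
\|\Sigma^2\rho-\rho\|\le12\eps.
\end{equation}
In particular, $\rho(n)^2\le\sum_k|\rho(k+2)^2-\rho(k)^2|\le24\eps$ for every $n$.

\emph{Step 2: $z_0$ may be replaced by a nearly linear function.}
For $|k|\le k_0:=\lfloor1/(24\eps)\rfloor$, we have $\|\Sigma^{2k}\rho-\rho\|\le\frac12$, so $\min\{\rho,\Sigma^{2k}\rho\}$ has norm at least $\frac12$.
Lemma~\ref{lem:exp}(a) gives $Q(2k)\le2Q(n+2k)+2Q(n)$.
Multiplying by this minimum and taking norms in $n$ gives $Q(2k)\le32\eps$.

For $v\in\{e_1,e_2\}$, write $\frac12E_v(2n)=\int(e^{in\beta}-1)\,d\mu_v(\beta)$ with $\mu_v\ge0$ on $(-\pi,\pi]$.
Then $\int(1-\cos k\beta)\,d\mu_v\le16\eps$ for $|k|\le k_0$.
The average of $1-\cos k\beta$ over $|k|\le k_0$ is $\gtrsim\min\{k_0^2\beta^2,1\}$.
(Estimate termwise if $|\beta|\le\pi/k_0$, and sum the Dirichlet kernel otherwise.) Therefore
\[
\mu_v\{|\beta|>\eps\}\lesssim\eps,
\qquad
\int_{|\beta|\le\eps}\beta^2\,d\mu_v\lesssim\eps^3.
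\]
For real $x$, define $z(x)=-\int_{|\beta|\le\eps}\sin(x\beta)\,d(\mu_{e_1}+i\mu_{e_2})(\beta)$. Then
\begin{equation}\label{eq:z}
z(0)=0,\qquad|z''|\lesssim\eps^3.
\end{equation}
By Lemma~\ref{lem:exp}(a), $|\frac12E_v(2n)-E_v(n)|\le Q_v(n)$, so $|z(n)-z_0(n)|\le Q(n)+O(\eps)$.
By~\eqref{eq:rho}, the sequences $r_\pm=\Sigma^{\pm1}\rho-|z|\rho$ have norm $O(\eps)$.

\emph{Step 3: $|z(n)z(n+1)|$ is often close to $1$.}
By the definition of $r_\pm$,
\[
\big(1-|z(n)z(n+1)|\big)\rho(n)=r_-(n+1)+|z(n+1)|\,r_+(n).
\]
By Chebyshev's inequality, there is an $\eta=O(\eps)$ such that the set
\[
\mathcal N=\Big\{|n|\le M:\ \big|1-|z(n)z(n+1)|\big|\le\eta\,\big(1+|z(n+1)|\big)\Big\}
\]
satisfies $\sum_{n\in\mathcal N}\rho(n)^2\ge\frac14$. Step 1 then gives $|\mathcal N|\ge1/(96\eps)$.

\emph{Step 4: counting $\mathcal N$.}
Let $D=z'(0)$. By~\eqref{eq:z}, on $[-2M,2M]$ we have $|z'-D|\le C\eps^3M\le1/(100M)$.
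Since $\mathcal N$ is nonempty, $|z|\ge\frac12$ somewhere on this interval, so $|D|\ge0.24/M$.
Thus $z'(x)$ and $z(x)/x$ both lie within $|D|/24$ of $D$.
It follows that, on each side of the origin, $|z(x)|$ grows with $|x|$ at rate at least $|D|/2$.
It also follows that $|z(n)|$ and $|z(n+1)|$ differ by a factor of at most $3$ for $n\in\mathcal N\setminus\{-1,0\}$.
For such $n$, the definition of $\mathcal N$ then forces
\[
|z(n+1)|\le2,
\qquad
\big|1-|z(n)z(n+1)|\big|\le3\eta,
\qquad
|z(n)|,\,|z(n+1)|\ge\tfrac12.
\]
If two such indices $n,n'$ have the same sign, then $|D||n-n'|/4\le6\eta$.
Hence $|\mathcal N|\lesssim1+\eps M$.
Comparing with Step 3 gives $1\lesssim\eps+\eps^2M\le c_0+c_0^2$, which is false for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}(a)]
We may assume that $\psi$ is normalized and, after rotating it, that $H$ contains the identity.
Expand $\hat\psi$ on each circle as $\hat\psi(\omega\cos\theta,\omega\sin\theta)=\sum_n\phi_\omega(n)e^{-in\theta}$.
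Then $U_\alpha$ multiplies $\phi_\omega(n)$ by $e^{in\alpha}$, and $-v\cdot\nabla$ acts as $i\omega A_v$. So~\eqref{eq:rotdual} reads
\begin{equation}\label{eq:polar}
2\pi\int_0^\infty\|(i\omega A_v+E_v)\phi_\omega\|^2\,\omega\,d\omega\le4L^2.
\end{equation}
Let $\omega\ge1$ and $M=e^2\omega$.
For $|x|\le1$ and $|\xi|=\omega$, the Taylor polynomial of $e^{i\xi\cdot x}$ of degree $\lfloor M\rfloor$ is a trigonometric polynomial in $\theta$ of degree at most $M$.
Its error is at most $\omega^k/k!\le(e\omega/k)^k\le e^{-\omega}$, where $k=\lfloor M\rfloor+1$.
Hence $\sum_{|n|>M}|\phi_\omega(n)|^2\lesssim e^{-2\omega}$.
So either $\|\phi_\omega\|\lesssim e^{-\omega}$, or Lemma~\ref{lem:unc} applies to $\phi_\omega/\|\phi_\omega\|$ and the exponents $E_v/\omega$. In both cases,
\[
\omega^{2/3}\|\phi_\omega\|^2\lesssim\omega^{2/3}e^{-2\omega}+\sum_v\|(i\omega A_v+E_v)\phi_\omega\|^2.
\]
Integrating, and using~\eqref{eq:polar} and~\eqref{eq:half}, gives $\||\xi|^{1/3}\hat\psi\|^2\lesssim1+L^2\lesssim L^2$.
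\end{proof}

\subsection{Matching Examples}

The packet $\chi=\chi_\omega$ sits at $e_1$ and oscillates tangentially, so a small rotation shifts its phase.
In the variable $y=\omega^{1/3}(x-e_1)$, the operator $\partial_\theta-i\omega$ acts on its envelope as
\[
\omega^{1/3}\partial_{y_2}+y_1\partial_{y_2}-y_2\partial_{y_1}+i\omega^{2/3}y_1.
\]
Hence $\|(\partial_\theta-i\omega)^k\chi\|\lesssim\omega^{2k/3}$ for $k=1,2$.
Also, $\|\chi\|=1$ and $\|\nabla\chi-i\omega e_2\chi\|\lesssim\omega^{1/3}$.
For $\|f\|\le1$, write $Z(\alpha)=\int f\,U_\alpha\chi=e^{-i\omega\alpha}B(\alpha)$. The estimates above give
\begin{equation}\label{eq:packet}
|B|\le1,
\quad
|B'|\lesssim\omega^{2/3},
\quad
|B''|\lesssim\omega^{4/3},
\qquad
|\ip f{\nabla U_\alpha\Re\chi}|\le\omega|\Im Z(\alpha)|+C\omega^{1/3}.
\end{equation}
Finally, the Fourier transform of $\Re\chi$ consists of two bumps of width $\omega^{1/3}$ at $\pm\omega e_2$. So for large $\omega$,
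\begin{equation}\label{eq:high}
\big\|\mathbf 1_{|\xi|\ge\omega/2}\,\widehat{\Re\chi}\big\|\ge0.7.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cube}(b)]
Abbreviate $L(\psi)=L(\psi,\SO(2))$.
We claim that for $\psi_0\in\bC_c^\infty(\bR^2)$ and $a>0$,
\begin{equation}\label{eq:add}
L(\psi_0+a\Re\chi_\omega)\le L(\psi_0)+Ca\omega^{1/3}+C_{\psi_0}(\omega^{-1}+\sqrt a),
\end{equation}
where $C_{\psi_0}$ depends only on $\psi_0$.
We use Lemma~\ref{lem:danskin}.
After rotating $f$, we may assume that $F(\alpha)=\ip f{U_\alpha\psi_0}+a\Re Z(\alpha)$ is maximal at $\alpha=0$.
The function $\tilde F(\alpha)=\ip f{U_\alpha\psi_0}+a\Re B(\alpha)$ agrees with $F$ at $0$ and at $\pm2\pi/\omega$.
So $\tilde F(\pm2\pi/\omega)\le\tilde F(0)$.
Having this inequality on \emph{both} sides is what distinguishes the circle from an arc. By Taylor's theorem,
\[
|\tilde F'(0)|\le(\pi/\omega)\|\tilde F''\|_\infty\le C_{\psi_0}/\omega+Ca\omega^{1/3}.
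\]
Since $0=F'(0)=\tilde F'(0)+a\omega\Im Z(0)$, the last estimate in~\eqref{eq:packet} gives
\[
a|\ip f{\nabla\Re\chi}|\le C_{\psi_0}/\omega+Ca\omega^{1/3}.
\]
Next, $\ip f{\psi_0}$ is within $2a$ of $\max_\alpha\ip f{U_\alpha\psi_0}$.
Hence $\ip f{T_b\psi_0}\le\ip f{\psi_0}+2a+L(\psi_0)|b|$ for all $b$.
Taylor's theorem with $|b|=\sqrt a$ gives $|\ip f{\nabla\psi_0}|\le L(\psi_0)+C_{\psi_0}\sqrt a$. This proves~\eqref{eq:add}.

Taking $\psi_0=0$ and $a=1$ gives $L(\Re\chi_\omega)\lesssim\omega^{1/3}$.
The reverse inequality follows from part (a) and~\eqref{eq:high}, and the estimates above also give $\|\nabla\Re\chi_\omega\|\asymp\omega$.

For the last claim, let $\psi=\sum_ja_j\Re\chi_{\omega_j}$ with $a_j=2^{-j}\omega_j^{-1/3}$.
Choose $\omega_j\ge2^{j^2}$ inductively, with $\psi_0$ equal to the sum of the earlier terms.
Take it so large that~\eqref{eq:high} holds, the last term of~\eqref{eq:add} is at most $2^{-j}$, $a_j\le a_{j-1}/20$, and $\|\mathbf 1_{|\xi|\ge\omega_j/2}\,\hat\psi_0\|\le a_j/10$.
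The last condition can be met because $\hat\psi_0$ decays rapidly.
Then $\psi$ is supported in $B(0,2)$, and $L(\psi)\le C+1$ by~\eqref{eq:add} and lower semicontinuity.
On the other hand, $\|\mathbf 1_{|\xi|\ge\omega_j/2}\,\hat\psi\|\ge a_j/2$.
So $\||\xi|^s\hat\psi\|\ge2^{-j-1-s}\omega_j^{s-1/3}$ for every $j$, and this is unbounded if $s>\frac13$.
\end{proof}

\begin{ex}[Arcs]\label{ex:arc}
The same packets show that the exponent in Theorem~\ref{thm:arc} is sharp for each fixed $c<2\pi$. Constants here may depend on $c$.
Let $\psi_0$ be a bump at $e_1$, so narrow that one of its rotations is orthogonal to all of the pooled ones. Its sensitivity is then positive.
For large $\Omega$, let $\psi=\psi_0+(\Omega/\omega)\Re\chi_\omega$ with $\omega=\Omega^3$.
Then $S\asymp1$ and $\|\nabla\psi\|\asymp\Omega$.
Compare a maximizing angle $\alpha$ with an angle $\alpha'\in[0,c]$ such that $|\alpha'-\alpha|\le2\pi/\omega$ and $e^{-i\omega\alpha'}B(\alpha)=|B(\alpha)|$. By~\eqref{eq:packet},
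\[
\frac\Omega\omega\big(|Z(\alpha)|-\Re Z(\alpha)\big)\lesssim\frac{1+\Omega\omega^{-1/3}}\omega\lesssim\frac1\omega.
\]
So $|\Im Z(\alpha)|\lesssim\Omega^{-1/2}$, and $L(\psi,H)\lesssim\sqrt\Omega$ by~\eqref{eq:packet} and Lemma~\ref{lem:danskin}.
\end{ex}

\section{Conclusion}

For suitable templates, pooling improves the bound~\eqref{eq:known} by a power.
The best possible exponent is $1/2$ for cubes and for orientation-sensitive arcs, and it is $1/3$ for the full circle of orientations.
Changing the shape of a spatial transversal gains at most a logarithmic factor, but this can turn an infinite Lipschitz constant into a finite one.

Three questions remain open.
First, Theorem~\ref{thm:spiral} places the optimal factor in Theorem~\ref{thm:sqrt}(b) between $(\log\omega/\log\log\omega)^{1/2}$ and $\log\omega$ when $d\ge2$, and we have not determined its order.
Second, our lower bounds treat spatial and rotational pooling separately.
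Adding spatial pooling cannot increase $L$, so the exponent $1/3$ is still attainable when the two are combined, but we do not know whether it can then be beaten.
Third, like the bounds in~\cite{KMPV}, our results concern a single pooled coefficient and worst-case inputs.
It would be interesting to know what several pooling layers can gain together.

\end{document}
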